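# Identification and Optimal Inference for Endogenous Exposures with a Light-Tailed Error on an Unknown Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Miao identify the effect of an endogenous exposure without instruments when the error is additive and light-tailed. Both properties depend on the scale on which the outcome is recorded, and we ask whether that scale must be known. If the error is light-tailed and unbounded, all ratios of causal effects remain identified under an arbitrary unknown monotone scale. For bounded errors this fails. We estimate a ratio by the rotation number of a map built from extreme ranks, and give a confidence interval valid in finite samples. For three exposure levels, its length is asymptotically optimal, including the constant. An unknown scale costs nothing under normal errors. In the Cox model it costs an explicit factor that depends on whether the ratio is rational. Still lighter tails can worsen the rate.

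## 1 Introduction

Studies of an endogenous exposure usually rely on an instrument or a negative control. Wang and Miao (2024) showed that the tail of the error can serve instead. Suppose the outcome is additive in a light-tailed error whose conditional laws given the exposure have bounded density ratios. Then differences of extreme conditional quantiles converge to the causal effect. This requires the analyst to know whether the assumptions hold for the outcome, its logarithm, or some other transformation. Models with an unknown transformation are well understood for exogenous covariates (Han, 1987; Ridder, 1990; Horowitz, 1996). Under endogeneity they have been identified through instruments or control functions (Chiappori et al., 2015; Vanhems and Van Keilegom, 2019).

This paper shows that neither the scale nor an instrument is needed. If the error is light-tailed and unbounded on some scale, the structural function is identified up to location and a positive factor, which is all that a randomized experiment could give. The exposure may be discrete, and the observed outcome may have any tail. For transformation models, this answers Wang and Miao's closing question about nonseparable equations. The conclusion fails for bounded errors, which are the easiest case when the scale is known.

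The identification argument leads to a rank-based estimator. We prove a non-asymptotic error bound and construct a confidence interval whose coverage needs no tail assumption. We then find the shortest possible length of such an interval, with its exact constant, both with and without knowledge of the scale. Section 2 treats identification and Section 3 treats estimation and inference. Proofs are in the Appendix.

## 2 Identification with an Unknown Scale

Let the exposure $X$ take values in $\mathcal X$, and let the outcome $Y$ take values in an open interval with right endpoint $\bar y\le\infty$. A *scale* is a continuous, strictly increasing function on this interval that tends to $\infty$ at $\bar y$. We consider
$$\Lambda_0(Y)=f_0(X)+\epsilon, \tag{1}$$
where the scale $\Lambda_0$, the function $f_0$ and the joint law of $(X,\epsilon)$ are unknown. The conditional laws of $\epsilon$ given $X$ are atomless. The potential outcome at level $x$ is $Y_x=\Lambda_0^{-1}\{f_0(x)+\epsilon\}$. Write
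$$\theta(x,x')=f_0(x)-f_0(x'),\quad G_x(t)=P(\epsilon>t\mid X=x),\quad S(y\mid x)=P(Y>y\mid X=x),$$
and let $q_Y(x;\tau)$ solve $S(y\mid x)=\tau$. Since (1) can be multiplied by a positive constant, only signs and ratios of the effects $\theta$ can be identified.

**Assumption 1** (Unbounded light tail). For some $x$, $G_x$ is everywhere positive, and $G_x(t+\Delta)/G_x(t)\to0$ as $t\to\infty$ for every $\Delta>0$.

**Assumption 2.** For all $x,x'$ there is a finite $\Gamma_{x,x'}$ such that $P(\epsilon\in\cdot\mid X=x)\le\Gamma_{x,x'}P(\epsilon\in\cdot\mid X=x')$.

Under Assumption 2, Assumption 1 holds at every level if it holds at one. Both follow from the two assumptions of Wang and Miao when $\epsilon$ is unbounded above. For example, Assumption 2 holds if $X$ is discrete, $X$ and $\epsilon$ are independent given a confounder $U$, and each $P(X=x\mid U)$ is bounded away from zero.

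**Example 1** (Heavy-tailed outcomes). Let $\epsilon$ be standard normal, $f_0(x_0)=0$ and $\Lambda_0=\Phi^{-1}\circ F$, where $F$ is any continuous, strictly increasing distribution function. Then $Y_{x_0}$ has law $F$, which may be Pareto.

**Example 2** (Cox model). If $P(\epsilon>t)=\exp(-e^{\lambda t})$, the potential outcomes have proportional hazards. The baseline is unknown and the log relative hazard is $-\lambda f_0(x)$.

Quantile differences are no longer useful, because they change with the scale. We work instead with the quantile–quantile maps $T_{x'\to x}(y)=q_Y\{x;S(y\mid x')\}$. In the tail, these are translations on the unknown scale.

**Proposition 1.** Under Assumptions 1 and 2, $\Lambda_0\{T_{x'\to x}(y)\}-\Lambda_0(y)\to\theta(x,x')$ as $y\to\bar y$.

The length of one translation cannot be observed. We can, however, count how many steps of one translation undo a given number of steps of another. This suggests the following result.

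**Theorem 1.** Suppose model (1) and Assumptions 1 and 2 hold.

(i) $\theta(x,x')>0$ if and only if $S(y\mid x')/S(y\mid x)\to0$ as $y\to\bar y$.

(ii) Let $f_0$ be nonconstant. Suppose $(\tilde\Lambda,\tilde f,\tilde\epsilon)$ satisfies (1) and Assumption 2 and gives the same conditional laws of $Y$. Then there is $c>0$ such that
$$\tilde f(x)-\tilde f(x')=c\,\theta(x,x')\ \text{ for all }x,x',\qquad \lim_{y\to\bar y}\tilde\Lambda(y)/\Lambda_0(y)=c .$$

The competing error in (ii) is not required to be light-tailed. The limit in (ii) also matters. If $\Lambda_0$ is a Box–Cox transformation with unknown nonnegative exponent, the limit identifies that exponent, and then $c=1$. The law of $Y_x=\Lambda_0^{-1}\{\Lambda_0(Y)+\theta(x,X)\}$ is then identified, even for a binary exposure.

To see how a ratio can be computed, take three levels with $f_0(x_0)<f_0(x_*)<f_0(x_1)$. Normalize (1) so that $f_0(x_0)=0$ and $f_0(x_1)=1$. The target is
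$$\rho=\theta(x_*,x_0)/\theta(x_1,x_0)=f_0(x_*).$$
Start a walk at a high threshold. Apply $T_{x_0\to x_*}$ when the walk is at or below the threshold, and $T_{x_1\to x_*}$ when it is above. By Proposition 1, on the unknown scale the first map moves up by nearly $\rho$ and the second moves down by nearly $1-\rho$. The walk stays bounded, so the long-run fraction of downward steps is nearly $\rho$. This fraction is Poincaré's rotation number, and computing it does not involve $\Lambda_0$.

Neither half of Assumption 1 can be dropped.

**Proposition 2.** Let $\Lambda_0$ be the identity on $\mathbb R$, and let Assumption 2 hold.

(i) Suppose each conditional density of $\epsilon$ is bounded away from zero and infinity on $[0,L]$ and vanishes elsewhere. Let $\phi$ be increasing and bi-Lipschitz, with $\phi(t+L)=\phi(t)+L$. Then (1) also holds with scale $\phi$, structural function $\phi\circ f_0$, and an error with the same properties.

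(ii) Suppose one conditional density of $\epsilon$ has a Lipschitz logarithm on $\mathbb R$. Then (1) and Assumption 2 hold for every choice of structural function.

Up to a shift, part (i) covers the uniform mixture that Wang and Miao use to illustrate their method.

Several earlier ideas are related. Comparing differences by counting steps is classical in measurement theory (Levine, 1970; Krantz et al., 1971). D'Haultfœuille and Février (2015) and Torgovitsky (2015) iterate quantile–quantile maps to exploit a discrete instrument. Abbring and Ridder (2015) use tail conditions in transformation models with exogenous covariates. In those settings, exact functional equations are available. Here confounding distorts the maps at every finite outcome value. Howard and Pimentel (2021) showed that light tails let a test withstand any fixed amount of hidden bias, which is the phenomenon behind Theorem 1(i). Bodik and Thams (2026) obtain identification from heavy tails by a different mechanism.

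## 3 Estimation and Inference

### 3.1 Nonparametric Estimation

We observe $n$ independent copies of $(X,Y)$ and keep the normalization above. For $j\in\{0,*,1\}$, choose disjoint cells $B_j\ni x_j$ on which $|f_0-f_0(x_j)|\le\omega$. For a discrete exposure these are singletons and $\omega=0$. Let $n_j$ be the number of observations in $B_j$, and put $m=\min_jn_j$. Within $B_j$, let $\hat S_j(y)$ be the fraction of outcomes that are at least $y$, and let $\hat q_j(u)$ be the $\lceil n_ju\rceil$-th largest outcome.

For a small $\tau>0$ and a multiplier $r>0$, proceed as follows.

- Set $y_0=\hat q_0(\tau)$.
- Given $y_k$, set $J_k=1\{y_k>y_0\}$. Stop if $\hat S_{J_k}(y_k)<\tau$ or $r\hat S_{J_k}(y_k)>1$. Otherwise set $y_{k+1}=\hat q_*\{r\hat S_{J_k}(y_k)\}$.
- If the walk never stops, it enters a cycle. Let $\hat\rho(r)$ be the fraction of steps in that cycle with $J_k=1$.

The estimator is $\hat\rho=\hat\rho(1)$, defined arbitrarily if the walk stops. It depends on the outcomes only through their ranks and takes $O(n\log n)$ operations.

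**Assumption 3.** Assumption 2 holds with $\Gamma_{x,x'}=\Gamma$ for all $x,x'$.

**Theorem 2.** Under Assumptions 1 and 3, if $\tau\to0$, $\omega\to0$ and $m\tau\to\infty$ in probability, then $\hat\rho\to\rho$ in probability.

The theorem follows from a finite-sample bound. Put $G=G_{x_*}$, let $q(\tau)$ solve $G(q)=\tau$, and define
$$\zeta(\tau)=\sup\{\Delta\ge0:\ G(t-\Delta)\le9\Gamma^3G(t)\text{ for some }t\ge q(\tau)-2\}.$$

**Lemma 1.** Suppose Assumptions 1 and 3 hold, $4\{\zeta(\tau)+2\omega\}\le\min(\rho,1-\rho)$, and $5\Gamma^2G\{q(\tau)-2\}\le1$. Given the cell counts, with probability at least $1-6\exp\{-m\tau/(72\Gamma)\}$, no walk with $1/(3\Gamma)\le r\le3\Gamma$ stops, and each satisfies
$$|\hat\rho(r)-\rho|\le\zeta(\tau)+2\omega.$$

We have $\zeta(\tau)=O[\{\log(1/\tau)\}^{-1/2}]$ in Example 1 and $\zeta(\tau)=O\{1/\log(1/\tau)\}$ in Example 2. No smoothness of the scale or of the conditional quantiles is required.

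### 3.2 Inference with Three Exposure Levels

Now let $X$ take exactly the values $x_0,x_*,x_1$, each with positive probability. Fix $\Gamma>1$ and $\alpha\in(0,1/2)$. As in sensitivity analysis (Rosenbaum, 1987), $\Gamma$ is the amount of confounding to be allowed for. Call an interval *honest* if it covers $\rho$ with probability at least $1-\alpha$ whenever (1) and Assumption 3 hold with $f_0(x_0)<f_0(x_1)$. Set
$$\eta=\left\{\frac{18\Gamma\log(6/\alpha)}{m\tau}\right\}^{1/2},\qquad \beta=\frac{1+\eta}{1-\eta},\qquad \hat C=\big[\hat\rho(\beta\Gamma),\ \hat\rho\{1/(\beta\Gamma)\}\big].$$
If a walk stops, the corresponding endpoint is infinite. If $\eta>1/2$, take $\hat C=\mathbb R$.

**Theorem 3.** The interval $\hat C$ is honest for every $n$ and $\tau$.

The bootstrap interval of Wang and Miao requires the confounding bias to be negligible relative to the standard error (their Condition 5). Theorem 3 replaces this requirement by the bound $\Gamma$.

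To describe the length, let $p$ be the density of $\epsilon$ given $X=x_*$. Put $\psi=-p'/p$ and $\psi_n=\psi\{q(1/n)\}$. Condition A.1 in the Appendix requires $p$ to be log-concave, with $\psi(t+s)/\psi(t)\to e^{\lambda s}$ as $t\to\infty$. Normal errors have $\lambda=0$. In Example 2, $\lambda$ is the log hazard ratio of $x_0$ to $x_1$. Define $\kappa=1$ if $\lambda=0$, and otherwise
$$
\kappa=\frac{e^\lambda-1}{\lambda}\times
\begin{cases}
1,&\rho\text{ irrational},\\[4pt]
\left\{\dfrac{\lambda/(2b)}{\sinh(\lambda/(2b))}\right\}^2,&\rho=a/b\text{ in lowest terms}.
\end{cases}
$$

**Theorem 4.** Suppose $0<\rho<1$, Condition A.1 holds, $n\tau\to\infty$ and $\log(n\tau)=o(\psi_n)$. Let $\Delta>0$.

(i) Suppose Assumption 3 holds with a constant $\Gamma_0\le\Gamma$. With probability tending to one, $|\hat\rho-\rho|\le(\log\Gamma_0+\Delta)\kappa/\psi_n$, and both endpoints of $\hat C$ are within $\{\log(\Gamma\Gamma_0)+\Delta\}\kappa/\psi_n$ of $\rho$.

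(ii) Suppose $\epsilon$ is independent of $X$ and Condition A.2 holds. Every sequence of honest intervals $C_n$ satisfies
$$\liminf_{n\to\infty}P\big\{|C_n|\ge(2\log\Gamma-\Delta)\kappa/\psi_n\big\}\ge1-2\alpha.$$

(iii) If the normalized scale $\Lambda_0$ is known, Theorem 3 and parts (i) and (ii) hold with $\kappa$ replaced by $1$ and $\hat\rho(r)$ replaced by the extreme quantile contrast $\Lambda_0(y_1)-\Lambda_0(y_0)$.

Thus, when confounding is allowed for but absent ($\Gamma_0=1$), the optimal length is asymptotically $2\kappa\log\Gamma/\psi_n$, and $\hat C$ attains it. Confounding within the allowed range at most doubles this length. The factor $\kappa$ is the exact price of not knowing the scale.

For $N(0,\sigma^2)$ errors the optimal length is $\sigma\log\Gamma\,(2/\log n)^{1/2}$, whether or not the scale is known. In the Cox model it is $2\kappa\log\Gamma/(\lambda\log n)$, and $\kappa$ is discontinuous at every rational $\rho$. For $\lambda=2$, it is about $3.19$ at irrational $\rho$ and $2.94$ at $\rho=1/2$. The choice $\tau=(\log n)^2/n$ works in both models.

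The closest optimality results concern a Gaussian mean under bounded selection bias, where rates of order $(\log n)^{-1/2}$ also appear (Ma et al., 2024, 2026). There the scale and the Gaussian form are given. The interval $\hat C$ uses neither.

With a known scale, a larger $\psi_n$ gives a shorter interval. With an unknown scale, this gain has a limit and can be reversed.

**Theorem 5.** Let $0<\rho<1$, let $\epsilon$ be independent of $X$ with density $p$, and let $C_n$ be honest.

(i) For every log-concave $p$ and every $\rho\ne1/2$,
$$\liminf_{n\to\infty}P\{|C_n|\ge\log\Gamma/(60\log n)\}\ge1-2\alpha.$$

(ii) Let $p(t)\propto\exp\{t-\exp(e^t)\}$, let $\rho$ be irrational and let $\Delta>0$. Then
$$\liminf_{n\to\infty}P\{|C_n|\ge(\log n)^{-1/e-\Delta}\}\ge1-2\alpha.$$
With $\tau=n^{-1/2}$, we have $P\{|\hat C|\le(\log n)^{-1/e+\Delta}\}\to1$.

For $\rho\neq1/2$, the Cox model therefore has the best rate of any log-concave error. The much lighter upper tail in (ii) gives a slower rate than the normal tail. The reason is that the walk must cross an interval of length one, and its accuracy is set by the hazard at the bottom of that interval. For very light tails this is far smaller than the hazard at the top.

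## 4 Discussion

An unbounded light tail identifies relative causal effects without an instrument and without knowledge of the outcome scale. The benefit of a lighter tail is not monotone. Exponential tails give no identification, normal tails give the rate $(\log n)^{-1/2}$, and the Cox model gives $(\log n)^{-1}$. Lighter tails can be slower, and bounded errors can lose identification again.

These rates are slow, and the lower bounds show that honest inference cannot be faster without further assumptions. We have not studied finite-sample performance numerically. The exact constants are proved for three exposure levels. When $\lambda>0$, additional levels allow shorter steps and may reduce $\kappa$. The optimal constant for a continuous exposure remains open.

# Appendix

## A Regularity Conditions

**Condition A.1.** The density is $p=e^{-Q}$, with $Q$ convex and continuously differentiable on $\mathbb R$. As $t\to\infty$, $\psi(t)=Q'(t)\to\infty$, and there is $\lambda\in[0,\infty)$ such that $\psi(t+s)/\psi(t)\to e^{\lambda s}$ for every $s$.

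**Condition A.2.** Either $\psi$ is bounded below, or $\lambda=0$ and $p$ is symmetric about zero.

Condition A.2 ensures that the lower tail is no more informative than the upper tail. The Cox model satisfies its first alternative and the normal law its second.

## B Proofs

### B.1 Proofs of Proposition 1 and Theorem 1

Assumptions 1 and 2 imply that
$$t\to\infty\ \text{ and }\ G_x(t')\asymp G_{x'}(t)\quad\Longrightarrow\quad t'-t\to0, \tag{2}$$
where $\asymp$ means that the ratio stays bounded away from zero and infinity. Indeed, $G_{x'}\asymp G_x$. The ratio $G_x(t')/G_x(t)$ tends to $0$ along any subsequence with $t'\ge t+\Delta$, and to $\infty$ along any with $t'\le t-\Delta$.

We have $S(y\mid x)=G_x\{\Lambda_0(y)-f_0(x)\}$. Proposition 1 is (2) applied to $S\{T_{x'\to x}(y)\mid x\}=S(y\mid x')$.

With $t=\Lambda_0(y)-f_0(x)$, we also have $S(y\mid x')/S(y\mid x)\asymp G_x\{t+\theta(x,x')\}/G_x(t)$. The right side tends to zero if $\theta(x,x')>0$ and is at least one otherwise. This proves Theorem 1(i).

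For (ii), let $\chi=\Lambda_0\circ\tilde\Lambda^{-1}$, which increases to infinity. Equality of the conditional laws gives
$$\tilde G_x\{s-\tilde f(x)\}=G_x\{\chi(s)-f_0(x)\}$$
for large $s$. Fix $x,x'$, and put $\theta=\theta(x,x')$ and $\tilde\theta=\tilde f(x)-\tilde f(x')$. Use the identity at $(x,s+\tilde\theta)$ and at $(x',s)$. The two left sides have the same argument, so they are comparable by Assumption 2 for $\tilde\epsilon$. By (2),
$$\chi(s+\tilde\theta)-\chi(s)\to\theta .$$
If $\tilde\theta=0$, then $\theta=0$. Otherwise, telescoping along a progression of step $|\tilde\theta|$ and using monotonicity gives $\chi(s)/s\to\theta/\tilde\theta$.

Some pair has $\theta\ne0$, so $\chi(s)/s$ has a finite nonzero limit. This limit is positive; call it $1/c$. Then $\tilde\theta=c\theta$ for every pair, and $\tilde\Lambda/\Lambda_0\to c$. ∎

### B.2 Proof of Proposition 2

For (i), put $\tilde\epsilon=\phi\{f_0(X)+\epsilon\}-\phi\{f_0(X)\}$. Given $X=x$, this is the image of $\epsilon$ under a bi-Lipschitz bijection of $[0,L]$. Its density is therefore bounded away from zero and infinity on $[0,L]$.

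For (ii), put $\tilde\epsilon=\epsilon+f_0(X)-\tilde f(X)$. Each of its conditional densities is comparable to a translate of the given density. All such translates are comparable, because the logarithm is Lipschitz. ∎

### B.3 Proofs of Lemma 1 and Theorem 2

From now on we measure outcomes on the scale $\Lambda_0$, which does not change $\hat\rho(r)$. Condition on the cell memberships. Let $S_j$ be the survival function of $Y$ in $B_j$, and let $\mathbb U_j$ be the empirical distribution function of the uniform variables $S_j(Y_i)$ in that cell. Almost surely, $\hat S_j=\mathbb U_j\circ S_j$ and $S_j\circ\hat q_j=\mathbb U_j^{-1}$.

Put $u_0=\tau/(6\Gamma)$. For any $\eta\le1/2$, let $E(\eta)$ be the event that $|\mathbb U_j(u)/u-1|<\eta$ for all $u\in[u_0,1]$ and all $j$. The process $\mathbb U_j(u)/u$ is a reverse martingale. Doob's inequality and the binomial Chernoff bound (Wellner, 1978) therefore give
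$$P\{E(\eta)^c\}\le6\exp(-mu_0\eta^2/3). \tag{3}$$

On $E(\eta)$, the inequality $\mathbb U_j(u)\ge2u_0$ forces $u\ge u_0$. Hence $|\hat S_j(y)/S_j(y)-1|<\eta$ whenever $\hat S_j(y)\ge2u_0$, and
$$u/(1+\eta)\le S_j\{\hat q_j(u)\}\le u/(1-\eta)\qquad(2u_0\le u\le1).$$
Write $\beta=(1+\eta)/(1-\eta)$. For $r\ge1/(3\Gamma)$, every completed step of the walk then satisfies
$$r\beta^{-1}S_{J_k}(y_k)<S_*(y_{k+1})<r\beta S_{J_k}(y_k). \tag{4}$$

Define $t_k=y_k-J_k$ and $e_k=y_{k+1}-\rho-t_k$, so that $y_{k+1}-y_k=\rho-J_k+e_k$. A walk that never stops takes finitely many values. Summing over $k$ gives
$$\hat\rho(r)-\rho=\lim_{N\to\infty}\frac1N\sum_{k<N}e_k. \tag{5}$$
None of (3)–(5) uses Assumption 1.

Now assume the conditions of Lemma 1 and work on $E(1/2)$. Write $q=q(\tau)$, $\zeta=\zeta(\tau)>0$, $K=9\Gamma^3$ and $d=\zeta+2\omega$. By the definition of $\zeta$,
$$G(t')\le KG(t)\ \text{ and }\ \max(t,t')\ge q-2\quad\Longrightarrow\quad t'\ge t-\zeta. \tag{6}$$
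Assumption 3 gives
$$\Gamma^{-1}G\{y-f_0(x_j)+\omega\}\le S_j(y)\le\Gamma G\{y-f_0(x_j)-\omega\}. \tag{7}$$
Since $\tau/2\le S_0(y_0)\le2\tau$, (6) and (7) yield $|y_0-q|\le\zeta+\omega$.

We show by induction that step $k$ is completed and that
$$t_k\in(y_0-1,y_0],\qquad|e_k|\le d. \tag{8}$$
We have $t_0=y_0$. Suppose that $t_k\in(y_0-1,y_0]$ and that (8) holds at earlier steps. Then $t_k-\omega\ge q-2$.

*The step is completed.* If $J_k=0$, then $\hat S_0(y_k)\ge\tau$ by the definition of $y_0$. If $J_k=1$, then
$$t_k+\omega=t_{k-1}+e_{k-1}-(1-\rho)+\omega\le q-2d<q-\zeta.$$
So $G(t_k+\omega)>K\tau$ by (6), $S_1(y_k)\ge2\tau$ by (7), and hence $\hat S_1(y_k)\ge\tau$. In both cases $r\hat S_{J_k}(y_k)\le\frac92\Gamma^2G(q-2)\le1$.

*The error is small.* By (4) and (7),
$$G(t_k+e_k+\omega)\le KG(t_k-\omega),\qquad G(t_k+\omega)\le KG(t_k+e_k-\omega).$$
Thus $|e_k|\le d$ by (6). It follows that $t_k<y_{k+1}<t_k+1$, and so $t_{k+1}\in(y_0-1,y_0]$.

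Lemma 1 follows from (3), (5) and (8). Assumption 1 gives $q(\tau)\to\infty$ and $\zeta(\tau)\to0$ as $\tau\to0$, which proves Theorem 2. ∎

### B.4 Proof of Theorem 3

We may assume $\eta\le1/2$, so that $\beta\le3$. By (3), $E(\eta)$ has probability at least $1-\alpha$. Here $S_*(y_{k+1})=G(t_k+e_k)$ and $\Gamma^{-1}G(t_k)\le S_{J_k}(y_k)\le\Gamma G(t_k)$.

For $r=\beta\Gamma$, (4) gives $G(t_k+e_k)>G(t_k)$, so every $e_k$ is negative. For $r=1/(\beta\Gamma)$ it gives $G(t_k+e_k)<G(t_k)$, so every $e_k$ is positive. By (5), each finite endpoint of $\hat C$ lies on the correct side of $\rho$. ∎

### B.5 Two Lemmas on Circle Maps

Let $w\ge0$ have period one. Define $\bar w=\int_0^1w$ if $\rho$ is irrational, and $\bar w(z)=b^{-1}\sum_{i<b}w(z+i/b)$ if $\rho=a/b$ in lowest terms. Put
$$M(w)=\left\{\int_0^1dz/\bar w(z)\right\}^{-1}.$$
The next lemma is a version, for inequalities, of the formulas for the derivative of the rotation number. These are due to Brunovský (1974) in the irrational case and Parkhe (2013) in the rational case.

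**Lemma B.1.** Let $w$ be continuous with $\bar w>0$, and let $z_{k+1}=z_k+\rho+e_k$. The following hold as $\delta\to0$, uniformly over such sequences.

(a) If $|e_k|\le\delta w(z_k)$ for all $k$, then $\limsup_N|N^{-1}\sum_{k<N}e_k|\le\{1+o(1)\}\delta M(w)$.

(b) If $e_k=\pm\delta w(z_k)$ with a fixed sign, every limit point of $N^{-1}\sum_{k<N}e_k$ is $\pm\{1+o(1)\}\delta M(w)$.

*Proof.* Fix $\Delta>0$. By periodicity or Weyl's theorem, there is $l$ such that $l^{-1}\sum_{i<l}w(z+i\rho)$ lies between $(1-\Delta)\bar w(z)$ and $(1+\Delta)\bar w(z)$ for all $z$. Put $s_k=z_k-k\rho$ and $V(s)=\int_0^sdz/\bar w(z)$. Note that $\bar w(s_k)=\bar w(z_k)$.

Over $l$ steps, $s_k$ moves by $O(\delta)$. Uniform continuity gives
$$\sum_{i<l}w(z_{k+i})=\sum_{i<l}w(z_k+i\rho)+o(1),\qquad V(s_{k+l})-V(s_k)=\frac{1+o(1)}{\bar w(z_k)}\sum_{i<l}e_{k+i}.$$
For small $\delta$, each such increment of $V$ has absolute value at most $(1+2\Delta)l\delta$. In case (b) it also has the stated sign and absolute value at least $(1-2\Delta)l\delta$. Now sum over blocks of length $l$, using that $V(s)-s/M(w)$ is bounded and that $s_N-s_0=\sum_{k<N}e_k$. ∎

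Let $R$ be an increasing homeomorphism of $\mathbb R$ with $R(t+1)=R(t)+1$. Its rotation number $\operatorname{rot}(R)=\lim_NR^N(0)/N$ exists and is continuous in $R$ for the uniform norm. We use the following theorem of Yoccoz (1984). If $R$ is a $C^\infty$ diffeomorphism and $\operatorname{rot}(R)$ is Diophantine, there is an increasing $C^\infty$ diffeomorphism $\phi$ with
$$\phi(t+1)=\phi(t)+1,\qquad\phi\{R(t)\}=\phi(t)+\operatorname{rot}(R). \tag{9}$$
A number is Diophantine if, for some $c,C>0$, its distance from every fraction $a/b$ is at least $cb^{-C}$. Such numbers are dense.

**Lemma B.2.** Let $0<\rho<1$, and let $\epsilon$ be independent of $X$ with density $p=e^{-Q}$. Let $A_n$ be $C^\infty$ functions of period one with $\|A_n\|_\infty+\|A_n'\|_\infty\to0$. Suppose there are intervals $I_n$ on which $p>0$, and a constant $\gamma'<\log\Gamma$, such that for large $n$ and uniformly in $s\in[0,1]$:

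(a) $|Q\{t+sA_n(t)\}-Q(t)|\le\gamma'$ for all $t\in I_n$;

(b) $P\{\epsilon\notin(\mathrm{id}+sA_n)(I_n)\}=o(1/n)$.

Suppose also that $d_n=\operatorname{rot}(\mathrm{id}+\rho+A_n)-\rho\ne0$. Then there are numbers $\rho_n=\rho+\{1+o(1)\}d_n$ such that every honest $C_n$ satisfies $P(\rho_n\in C_n)\ge1-\alpha-o(1)$.

*Proof.* Choose a Diophantine $\rho_n$ between $\rho+(1-1/n)d_n$ and $\rho+d_n$. By continuity, there is $s\in[0,1]$ such that $R=\mathrm{id}+\rho+A$, with $A=sA_n$, has rotation number $\rho_n$. Take $\phi$ from (9).

Let $p_A(t)=p\{t+A(t)\}\{1+A'(t)\}$. The map $R$ sends this density to the law of $\rho+\epsilon$. Let $\xi$ have density $\tilde p$, proportional to $p_A$ on $I_n$ and to $p$ elsewhere. By (b), the normalizing constant is $1+o(1/n)$ and $\|\tilde p-p_A\|_1=o(1/n)$. By (a), $\Gamma^{-1}p\le\tilde p\le\Gamma p$ for large $n$.

Keep the law of $X$, and let the outcomes at $x_0,x_*,x_1$ have the laws of $\epsilon$, $R(\xi)$ and $1+\epsilon$. Since $\xi<R(\xi)<\xi+1$, these outcomes lie in the outcome interval. By (9), on the scale $\phi$ they become
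$$\phi(\epsilon),\qquad\rho_n+\phi(\xi),\qquad1+\phi(\epsilon).$$
This is model (1) with ratio $\rho_n$. It satisfies Assumption 3, because a bijection preserves bounds on density ratios. So $C_n$ covers $\rho_n$ with probability at least $1-\alpha$ under this law. The law of the whole sample is within $o(1)$ of the true one in total variation. ∎

### B.6 Proof of Theorem 4

**Preliminaries.** Put $H=-\log G$, $h=H'$ and $q_n=q(1/n)$. By convexity of $Q$, for $s>0$ and large $t$,
$$\frac{1-e^{-s\psi(t+s)}}{\psi(t+s)}\le\frac1{h(t)}=\int_0^\infty e^{Q(t)-Q(t+u)}du\le\frac1{\psi(t)}. \tag{10}$$
Letting $t\to\infty$ and then $s\to0$ gives $h/\psi\to1$. Since $\psi$ is monotone, both $\psi(q_n+z)/\psi_n$ and $h(q_n+z)/\psi_n$ converge to $e^{\lambda z}$ locally uniformly. Also $H(q_n)-H\{q(\tau)\}=\log(n\tau)=o(\psi_n)$, so $q(\tau)-q_n\to0$. In particular, $\tau\to0$.

Let $w_\lambda$ have period one and equal $e^{-\lambda z}$ on $(-1,0]$. We claim that $M(w_\lambda)=\kappa$. This is immediate if $\lambda=0$ or $\rho$ is irrational. For $\rho=a/b$ and $0\le s<1/b$,
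$$\bar w_\lambda(-s)=\frac{e^{\lambda s}(e^\lambda-1)}{b(e^{\lambda/b}-1)},\qquad\text{so}\qquad\int_0^1\frac{dz}{\bar w_\lambda(z)}=\frac{4b^2\sinh^2\{\lambda/(2b)\}}{\lambda(e^\lambda-1)}=\frac1\kappa.$$

**Part (i).** Work on $E\{(m\tau)^{-1/4}\}$, whose probability tends to one. By Section B.3, the walks do not stop, (8) holds, $y_0-q_n\to0$ and $\sup_k|e_k|\to0$. By (4), uniformly in $k$,
$$|H(t_k+e_k)-H(t_k)|\le\ell+o(1),$$
where $\ell=\log\Gamma_0$ for the estimator and $\ell=\log(\Gamma\Gamma_0)$ for the endpoints of $\hat C$. The mean value theorem gives
$$|e_k|\le\{\ell+o(1)\}\,e^{\lambda(y_0-t_k)}/\psi_n.$$

Set $z_0=0$ and $z_{k+1}=z_k+\rho+e_k$. Then $z_k$ equals $t_k-y_0$ modulo one, so the exponential factor is $w_\lambda(z_k)$. By dominated convergence, there are continuous periodic functions $w\ge w_\lambda$ with $M(w)$ arbitrarily close to $\kappa$. Lemma B.1(a) and (5) prove (i).

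**Part (ii).** Fix $0<\gamma<\log\Gamma$ and a small $v>0$. Take a $C^\infty$ function $w$ of period one that equals $e^{-\lambda z}$ on $[-1+2v,v]$ and lies between $e^{-\lambda(z+1)}$ and $e^{-\lambda z}$ on $[-1+v,-1+2v]$. Then $M(w)\to\kappa$ as $v\to0$. Put
$$A_n^\pm(t)=\pm\gamma\,w(t-q_n)/\psi_n.$$
Take $I_n=(-\infty,q_n+v]$ if $\psi$ is bounded below, and $I_n=[-q_n-v,q_n+v]$ otherwise. Condition (b) of Lemma B.2 holds because $G(q_n+v/2)=o(1/n)$.

For condition (a), note that
$$|Q\{t+sA_n^\pm(t)\}-Q(t)|\le\frac{\gamma\,w(t-q_n)}{\psi_n}\sup_{|u|\le\|A_n^\pm\|_\infty}|\psi(t+u)|.$$
If $z=t-q_n$ lies in $[-1+v,v]$, the right side is $\gamma w(z)e^{\lambda z}+o(1)\le\gamma+o(1)$. For smaller $t\in I_n$, we have $w\le e^{\lambda(1-v)}$. Monotonicity of $\psi$ and Condition A.2 bound the supremum there by $\{1+o(1)\}\psi_ne^{-\lambda(1-v)}$. The right side is again at most $\gamma+o(1)$.

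By Lemma B.1(b), $d_n^\pm=\pm\{1+o(1)\}\gamma M(w)/\psi_n$. By Lemma B.2, $C_n$ contains both $\rho_n^-$ and $\rho_n^+$ with probability at least $1-2\alpha-o(1)$. Taking $\gamma$ close to $\log\Gamma$ and $v$ small proves (ii).

**Part (iii).** The contrast equals $\rho+e_0$, and $t_0=y_0$. Section B.4 gives coverage, and the proof of (i) gives $|e_0|\le\{\ell+o(1)\}/\psi_n$. For the lower bound, repeat (ii) with the constant $w=e^{-\lambda v}$. Then $R$ is a translation, so we may take $\phi=\mathrm{id}$ and the alternatives keep the known scale. Here $M(w)=e^{-\lambda v}\to1$ as $v\to0$. ∎

### B.7 Proof of Theorem 5

**Part (i).** Take $p=e^{-Q}$ upper semicontinuous, and let
$$I_n=\{t:Q(t)\le\min Q+2\log n\}=[a_n,b_n].$$
A log-concave density has exponentially decaying tails, so
$$P(\epsilon\notin I_n)\le(n^{-2}\max p)^{2/3}\int p^{1/3}=o(1/n).$$
Put $A_n=\delta_nw_n$, where
$$\delta_n=\frac{\log\Gamma}{7\log n},\qquad w_n(t)=\sin^2\{\pi(t-a_n)\}\sin^2\{\pi(t-b_n)\}.$$
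The maps $\mathrm{id}+sA_n$ fix $a_n$ and $b_n$, so condition (b) of Lemma B.2 holds.

For $t$ inside $I_n$, let $D$ be its distance to the nearer endpoint. Then $0\le A_n(t)\le\pi\delta_nD$. Convexity of $Q$ on $[t-D,t+D]$ gives $|Q(t+u)-Q(t)|\le2(u/D)\log n$ for $0\le u\le D$. Condition (a) therefore holds with $\gamma'=(2\pi/7)\log\Gamma$.

The $w_n$ are uniformly bounded trigonometric polynomials of degree two, with mean
$$\tfrac18+\tfrac14\cos^2\{\pi(b_n-a_n)\}\ge\tfrac18.$$
Neither $\rho$ nor $2\rho$ is an integer. Hence the averages $l^{-1}\sum_{i<l}w_n(z+i\rho)$ converge to this mean uniformly in $z$ and $n$. The $w_n$ are also uniformly Lipschitz, so the proof of Lemma B.1 is uniform in $n$. It gives $d_n\ge\{1-o(1)\}\delta_n/8$.

An honest interval contains both $\rho$ and $\rho_n$ with probability at least $1-2\alpha-o(1)$. Since $7\cdot8<60$, the claim follows.

**Part (ii).** Here $\psi(t)=e^t\exp(e^t)-1$ and $H(t)\sim\exp(e^t)$. Put $L_n=\log\log\log n$. For fixed $c>0$ and $v\ge0$,
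$$q(n^{-c})=L_n+o(1),\qquad\psi\{L_n-v+o(1)\}=(\log n)^{e^{-v}+o(1)}.$$

For the upper bound, work on $E(1/2)$. By (4), $|H(t_k+e_k)-H(t_k)|=O(1)$. By (8), both arguments are at least $L_n-1-o(1)$. The last inequality in (10) uses only convexity and gives $h\ge\psi$. Hence $\sup_k|e_k|\le(\log n)^{-1/e+o(1)}$, and (5) gives the bound on $|\hat C|$.

For the lower bound, fix $v\in(0,1)$ and put $b_n=q(n^{-2})$ and $I_n=(-\infty,b_n]$. Take a nonzero $C^\infty$ function $w$ of period one, with $0\le w\le1$ and $w=0$ on $[-v,0]$. Let
$$A_n(t)=\delta_nw(t-b_n),\qquad\delta_n=\frac{\log\Gamma}{2\psi(b_n-v)}.$$
The increasing maps $\mathrm{id}+sA_n$ fix $[b_n-v,b_n]$ pointwise. They therefore preserve $(-\infty,b_n-v]$, where $|\psi|\le\psi(b_n-v)$ for large $n$. So Lemma B.2 applies with $\gamma'=(\log\Gamma)/2$.

Because $\rho$ is irrational, Lemma B.1(b) gives
$$d_n\sim\delta_n\int_0^1w=(\log n)^{-e^{-v}+o(1)}.$$
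As in (i), $C_n$ contains both $\rho$ and $\rho_n$ with probability at least $1-2\alpha-o(1)$. Taking $v$ close to one completes the proof. ∎
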